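# Determining the Intrinsic Dimension of Black-Box Prompt Tuning via Effective Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box prompt tuning often shrinks its search space with a random projection that is drawn once and then frozen. Zeroth-order methods avoid this projection, and their speed has been explained by a small effective dimension $D_e$, the supremum of the Hessian trace divided by the smoothness constant. We ask how much the projection can lose under the assumptions of that explanation. Consider a smooth, possibly nonconvex loss on $\mathbb R^d$ that satisfies the Polyak–Łojasiewicz inequality with condition number $\kappa$, and suppose $D_e\gg\log^3d$. We prove that one random subspace of dimension $(\theta+o(1))\kappa D_e$ contains, with high probability, a point that removes a fraction $\theta$ of the initial optimality gap. This includes $\theta=1$, where the subspace contains an exact global minimizer. The constant is optimal for every $\theta$. The proof runs a noisy gradient flow inside the frozen subspace by a fixed-point argument, and then passes from approximate to exact minimizers.

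## 1 Introduction

A soft prompt for a large language model has tens of thousands of coordinates. When the model is available only through an inference API, these coordinates must be tuned from loss values. Black-Box Tuning (BBT) (Sun et al., 2022) makes the problem smaller. It draws a random $d\times k$ matrix $A$ and searches only over prompts $x_0+Ay$. The smallest $k$ for which such a search succeeds is called the *intrinsic dimension* (Li et al., 2018).

Zhan et al. (2024) tune the full prompt with a zeroth-order method, and suggest that the projection may cost BBT representational capacity. They explain the speed of their method through the *effective dimension*

$$D_e=\frac{\sup_x\operatorname{tr}\nabla^2f(x)}{L},\tag{1}$$

for an $L$-smooth loss $f$ that satisfies the Polyak–Łojasiewicz (PL) inequality with constant $\mu$. Write $\kappa=L/\mu$.

The two methods thus rest on two different notions of dimension. This paper asks: **how large can the intrinsic dimension be, given the effective dimension?**

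Convergence rates give a partial answer. Zeroth-order iterates stay in the span of the sampled directions, so a linear rate implies that order $\kappa D_e\log(1/\epsilon)$ random directions reach relative error $\epsilon$. This bound diverges as $\epsilon\to0$, because every step uses new directions. The known sharp thresholds for a frozen subspace require a convex target or a loss that is constant along a fixed subspace. Our setting provides neither.

We make three contributions:

- **Exact Minimizers**: When $D_e\gg\log^3d$, a random subspace of dimension $(1+o(1))\kappa D_e$ contains a global minimizer with high probability. Beyond smoothness and PL, we use only the signed trace in (1).
- **A Sharp Linear Law**: In the same regime, removing a fraction $\theta$ of the initial gap takes $(\theta+o(1))\kappa D_e$ dimensions in the worst case. Quadratics attain this value, so nonconvexity costs nothing to leading order.
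- **Codimension Is Insufficient**: Order $\kappa D_e$ dimensions can be necessary even when the Hessian has rank one at every minimizer.

## 2 Problem Formulation

### 2.1 Losses of Low Effective Dimension

We write $|\cdot|$ for the Euclidean norm and $\Delta f=\operatorname{tr}\nabla^2f$.

**Assumption 2.1.** The loss $f\in C^2(\mathbb R^d)$ has an $L$-Lipschitz gradient and a finite infimum $f^*$. For some $\mu>0$,

$$\tfrac12|\nabla f(x)|^2\ge\mu(f(x)-f^*)\quad\text{for all }x.$$

The set $S$ of global minimizers is then nonempty, but need not be convex. Note that $\kappa D_e=\sup_x\Delta f(x)/\mu$. Positive and negative eigenvalues may cancel in this quantity.

### 2.2 Tuning in a Frozen Subspace

Fix $x_0$ with $f(x_0)>f^*$. Let $A\in\mathbb R^{d\times k}$ be a standard Gaussian matrix, meaning that its entries are independent $\mathcal N(0,1)$. For $k\le d$, its range is a uniformly random $k$-dimensional subspace.

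**Definition 2.2 (Intrinsic Dimension).** For $\theta\in(0,1]$ and $\eta\in(0,1/2]$, let $k_\eta(\theta)$ be the least $k$ such that, with probability at least $1-\eta$, some $y\in\mathbb R^k$ satisfies

$$f(x_0+Ay)-f^*\le(1-\theta)(f(x_0)-f^*).$$

In particular, $k_\eta(1)$ is the dimension at which the projection loses nothing.

## 3 Main Results

### 3.1 Upper Bound

**Theorem 3.1 (Effective Dimension Bounds Intrinsic Dimension).** *There is an absolute constant $C$ such that, under Assumption 2.1, for all $\theta,\delta\in(0,1]$ and $\eta\in(0,1/2]$,*

$$k_\eta(\theta)\le(\theta+\delta)\,\kappa D_e+C\kappa\,\delta^{-14}\log^3\frac{d}{\delta\eta}.\tag{2}$$

The proof is in Appendices A.1–A.4. The bound does not depend on $x_0$ or on any modulus of continuity of the Hessian.

### 3.2 Matching Lower Bound

**Proposition 3.2 (Quadratics).** *Let $1\le r<d$ be an integer, $x_0=e_1$, and $f(x)=\frac\mu2\sum_{i\le r}x_i^2+\frac L2x_{r+1}^2$ with $L\ge\mu$. Then $\kappa D_e=r+\kappa$ and $k_\eta(\theta)\ge\theta r-2\sqrt r$.*

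This is a standard computation, included in Appendix A.5. Take $r=\lfloor\kappa(D-1)\rfloor$ and let $\delta$ tend to zero slowly in (2) to obtain the following.

**Corollary 3.3 (Linear Law).** *Fix $\eta$, and let $\kappa D\le d$. As $D/\log^3d\to\infty$, the supremum of $k_\eta(\theta)$ over all starting points and all losses satisfying Assumption 2.1 with $L/\mu=\kappa$ and $D_e\le D$ equals*

$$(\theta+o(1))\,\kappa D,$$

*uniformly in $\kappa$ and $\theta\in(0,1]$.*

## 4 Discussion

This section describes the ideas of the proof and explains why counting constraints does not give the answer.

### 4.1 Reusing One Random Subspace

A Gaussian matrix with $k$ columns can move a point by a chosen vector $w$, at the price of Gaussian noise of variance about $|w|^2/k$ per coordinate. The trace bound limits the damage done by this noise. The same matrix can serve many moves, provided they are mutually orthogonal. Successive gradients are not orthogonal, so the noise for each direction must be paid once, before we know how far later steps will travel along it.

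We therefore guess all the noise amplitudes in advance and run a noisy gradient flow for time $T$. The run determines the amplitudes that would have been needed. The PL and Bessel inequalities show that this map of amplitudes preserves a ball once $k$ slightly exceeds $(1-e^{-T})\kappa D_e$. Brouwer's theorem then gives a consistent guess. The flow multiplies the gap by about $e^{-T}$, which gives the linear law.

### 4.2 From Small Loss to Zero Loss

The construction cannot run forever, since each phase consumes a column. Instead, we show that $S+\operatorname{range}A$ has positive volume very near a typical point. The trace enters again here: gradient flow contracts volume at rate at most $\sup\Delta f$, while it converges at rate at least $\mu$. A small block of additional columns then meets $S+\operatorname{range}A$ exactly.

### 4.3 Comparison with Codimension

Li et al. (2018) interpret intrinsic dimension as the codimension of the solution set. Under Assumption 2.1, the two can be far apart.

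**Proposition 4.1 (Rank One Is Not Enough).** *For $d\ge2$ and $1\le m\le d$, there is a loss satisfying Assumption 2.1 with $\kappa\le C$ and $\kappa D_e\le Cm$ whose Hessian has rank one at every minimizer, and for which $k_\eta(1)\ge m/4$ from $x_0=0$.*

The proof is in Appendix A.5.

## 5 Related Work

Random-subspace training was studied by Li et al. (2018) and applied to language models by Aghajanyan et al. (2021). Cai et al. (2026) question its practical benefit for prompts. Wang et al. (2016) prove that a random embedding contains a minimizer when the loss varies only along a fixed low-dimensional subspace. Cartis et al. (2021) treat general Lipschitz losses, with success bounds that can be exponentially small in $d$.

The closest works are Larsen et al. (2022) and Cheng et al. (2026). They locate the threshold through the escape theorem (Gordon, 1988) and its converse for convex cones (Amelunxen et al., 2014), and derive Hessian-based predictions for quadratics. That converse guarantees intersection only for convex targets. Theorem 3.1 guarantees it for nonconvex targets, with the optimal constant.

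Trace-based zeroth-order rates appear in Malladi et al. (2023), Yue et al. (2023) and Zhan et al. (2024). Akiyama (2026) proves a linear PL rate under a pointwise bound on the sum of the absolute Hessian eigenvalues. These methods draw new directions at every step. Boumal et al. (2026) describe smooth PL functions up to diffeomorphism, which does not preserve random affine subspaces.

Our proof borrows several ideas. The matrix is exposed as in the bidiagonalization of Golub and Kahan (1965), using Gaussian conditioning as in Bolthausen (2014). Realizing a diffusion with a fixed Gaussian matrix is the idea of incremental message passing (Montanari, 2019; Montanari and Zhou, 2024). We replace its state evolution by a fixed point that depends on the sample. The passage to exact minimizers adapts the heat comparison of Cheeger and Yau (1981), the classical Łojasiewicz length estimate, and the energy method of Kaufman (1968). Its last step is a second-moment sampling argument in the spirit of Klartag and Regev (2011).

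## 6 Conclusion

For smooth PL losses, the worst-case intrinsic dimension is asymptotically $\kappa D_e$, and the worst-case loss falls linearly in the subspace dimension below that value. The assumptions used to explain full-space zeroth-order tuning therefore also guarantee that a frozen projection of this size retains a global optimum.

## Limitations

The theorem proves that a good point exists in the subspace. It does not show that BBT's solver finds it. We assume a Gaussian projection, an unrestricted $y$, and global hypotheses on $f$. The second term of (2) is not optimized and is too large for numerical predictions at current prompt sizes. We do not know whether its dependence on $\log d$ is necessary.

## A Appendix

### A.1 Normalization

Let $C_0$ be a large absolute constant, and put

$$\varepsilon=\delta/100,\qquad d'=\lceil7d/(\delta\eta)\rceil,\qquad M=\max\{\kappa D_e,\ C_0\kappa\varepsilon^{-14}\log^3d'\}.$$

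Since $\log d'\le4\log(d/(\delta\eta))$, it suffices to prove success for $k\ge(\theta+20\varepsilon)M$. The case $k\ge d$ is trivial. Otherwise $2M\le d'$. Append $d'-d$ coordinates on which $f$ does not depend. This changes neither the hypotheses nor the success probability. Renaming $d'$ as $d$, we have

$$C_0\kappa\varepsilon^{-14}\log^3d\le M\le d/2,\qquad 5/d\le\eta.\tag{3}$$

In particular, $M$ and $d$ are large, and $1\le\kappa\le d$ and $1/\varepsilon\le d$.

Replacing $f$ by $(f-f^*)/\mu$ gives

$$f\ge0,\qquad 2f\le|\nabla f|^2\le2\kappa f,\qquad\|\nabla^2f\|_{\rm op}\le\kappa,\qquad\Delta f\le M.\tag{4}$$

These conditions are invariant under $f\mapsto f(x+s\,\cdot)/s^2$. We may thus assume $x_0=0$ and $2f(0)=1$. By (4), $\sqrt{2f}$ is $\sqrt\kappa$-Lipschitz.

Throughout, $Z\sim\mathcal N(0,I_d)$, and $\chi_q$ is the norm of a standard Gaussian vector in $\mathbb R^q$. We use the standard tail bound $\Pr(\chi_q^2\le(1-a)q)\le e^{-qa^2/4}$. If $P$ is an orthogonal projection of rank $j$ and $\Sigma=I-aP$ with $0\le a\le1$, then

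$$\operatorname{tr}(\Sigma\nabla^2f)\le M+j\kappa,\qquad \mathbb E\,2f(x+h\Sigma^{1/2}Z)\le2f(x)+(M+j\kappa)h^2.\tag{5}$$

The second inequality follows from the first by Itô's formula.

### A.2 Gradient Flow in a Frozen Subspace

Put $\tau=\varepsilon^3$. Let $T=N\tau\le101\varepsilon^{-1}\log d$, where $N\ge1$ is an integer. By (3), $N\kappa\le\varepsilon^2M/2$.

**Lemma A.1 (Descent Lemma).** *Let $A$ be a standard Gaussian $d\times n$ matrix, where $\varepsilon M\le n\le2M$ and $n\ge(1+7\varepsilon)(1-e^{-T})M$. Let $2f(x)\le R^2$ with $R>0$. There are a deterministic index set $\mathcal K$ of size at most $d^M$ and random points $Y(c)\in\mathbb R^d$ and $p(c)\in x+\operatorname{range}A$, for $c\in\mathcal K$, with the following properties.*

*(i) With probability at least $1-2/d$, we have $\|A\|_F\le d^2$, and some $c\in\mathcal K$ satisfies*

$$2f(Y(c))\le(1+\varepsilon)e^{-T}R^2,\qquad|Y(c)-p(c)|^2\le2\varepsilon^2e^{-T}R^2.$$

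*(ii) For each $c$, there is a $\sigma$-field determining $p(c)$ and an $n\times(n-N)$ matrix $O$ with orthonormal columns. Given this $\sigma$-field, the columns of $AO$ are independent $\mathcal N(0,\Sigma)$, where $\Sigma\preceq I$ and $\det\Sigma\ge d^{-M}$.*

**Proof:** By scaling, take $R=1$. Set $\sigma=d^{-10}e^{-T}$ and $H=\varepsilon^5M/4$. For $c\in\mathbb R^N$, define

$$\|c\|_*^2=(1+\varepsilon)M\sum_je^{j\tau}c_j^2,\qquad\mathcal C=\{c:\|c\|_*^2\le1/\varepsilon\}.$$

*Step 1: the construction for fixed $c\in\mathcal C$.* Write $A=\sqrt{1-\varepsilon}\,G+\sqrt\varepsilon\,G'$ with independent standard Gaussian matrices $G,G'$. Independently, draw $\zeta_j\sim\mathcal N(0,I_d)$ and standard $d$-dimensional Brownian bridges $\beta_j$ on $[0,1]$. All $c$ share this randomness.

Start with $Y_0=x$ and $w_{-1}=w_0=0$. Let $P_j$ and $Q_j$ project onto the spans of $u_1,\dots,u_j$ and $v_1,\dots,v_j$, and let $\operatorname{unit}(z)=z/|z|$. In phase $j=1,\dots,N$, set

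$$\begin{aligned}
u_j&=\operatorname{unit}\big((I-P_{j-1})(w_{j-1}+\sigma\zeta_j)\big),& v_j&=\operatorname{unit}\big((I-Q_{j-1})G^\top u_j\big),\\
a_j&=\sqrt{1-\varepsilon}\,|(I-Q_{j-1})G^\top u_j|,& Z_j&=Av_j-a_ju_j,\\
\Sigma_j&=I-(1-\varepsilon)P_j,& W_j(s)&=sZ_j+\Sigma_j^{1/2}\beta_j(s).
\end{aligned}$$

For $(j-1)\tau\le t\le j\tau$, solve

$$Y_t=Y_{(j-1)\tau}-\int_{(j-1)\tau}^tg_s\,ds+c_jW_j(t/\tau-j+1),\qquad g_s=\nabla f(Y_s),$$

and put $w_j=-\int_0^{j\tau}g_t\,dt$. The outputs are

$$Y(c)=Y_T=x+w_N+\sum_jc_jZ_j,\qquad p(c)=x+A\sum_jc_jv_j=x+\sum_jc_j(a_ju_j+Z_j).\tag{6}$$

Also define

$$J=\int_0^Te^t|g_t|^2dt,\qquad\Psi_j(c)=\frac{\langle w_N-w_{j-2},u_j\rangle}{a_j}.$$

*Step 2: conditional laws.* Let $\mathcal F_j$ be generated by $\zeta_i$, $\beta_i$, $(I-Q_{i-1})G^\top u_i$, $Gv_i$ and $G'v_i$ for $i\le j$. We claim that, given $\mathcal F_j$,

$$\big(G(I-Q_j),\,G'(I-Q_j)\big)\overset{\rm law}=\big((I-P_j)\tilde G(I-Q_j),\ \tilde G'(I-Q_j)\big),\tag{7}$$

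with fresh independent standard Gaussian matrices $\tilde G,\tilde G'$.

This holds for $j=0$. Assume it for $j-1$ and condition also on $\zeta_j$. Then $u_j$ is known and orthogonal to the range of $P_{j-1}$. The row $u_j^\top G(I-Q_{j-1})$ is standard Gaussian in $n-j+1$ dimensions. It is independent of $(I-P_j)G(I-Q_{j-1})$ and $G'(I-Q_{j-1})$. It is a multiple of $v_j^\top$, so $u_j^\top G(I-Q_j)=0$. Splitting the two remaining matrices along $v_j$ and its complement proves (7).

The same splitting shows that $a_j^2\sim(1-\varepsilon)\chi^2_{n-j+1}$, and that $Z_j\sim\mathcal N(0,\Sigma_j)$ given $\mathcal F_{j-1},\zeta_j,a_j,v_j$. Under this conditioning, $W_j$ is a Brownian motion with covariance $\Sigma_j$.

Property (ii) follows from (7) at $j=N$. Take the columns of $O$ to span the range of $I-Q_N$, and note that $\det\Sigma_N=\varepsilon^N\ge d^{-M}$.

*Step 3: estimates for fixed $c$.* Call $c$ *regular* if, for all $j$,

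$$|(I-P_{j-1})(w_{j-1}+\sigma\zeta_j)|\ge\sigma,\qquad a_j^2\ge(1-\varepsilon)^2n,\tag{8}$$

and if

$$2e^Tf(Y_T)+(1-\varepsilon)J\le1+\|c\|_*^2.\tag{9}$$

We show that a fixed $c$ is regular with probability at least $1-3Ne^{-H}$.

A standard Gaussian vector in dimension $q\ge d/2$ lies in a given unit ball with probability at most $(2/\pi)^{q/2}\le e^{-H}$. This handles the first condition in (8). Since $N\le\varepsilon n/2$, the second fails with probability at most $e^{-\varepsilon^2n/32}\le e^{-H}$ for each $j$.

For (9), let $q_j=e^{j\tau}c_j^2$, and let $J_j$ be the part of $J$ from phase $j$. Apply Itô's formula to $2e^tf(Y_t)$, using $2f-2|\nabla f|^2\le-|\nabla f|^2$ and (5). The increment over phase $j$ is at most

$$-J_j+(M+N\kappa)q_j+\mathcal M_j,$$

where the martingale increment $\mathcal M_j$ has quadratic variation $[\mathcal M_j]\le4q_jJ_j/\tau$. For $\lambda>0$, the exponential supermartingale and Markov's inequality give $\mathcal M_j\le\frac\lambda2[\mathcal M_j]+H/\lambda$ with probability at least $1-e^{-H}$. Choosing $\lambda=\varepsilon\tau/(2q_j)$ yields

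$$\mathcal M_j\le\varepsilon J_j+\varepsilon Mq_j/2,$$

which is trivial if $q_j=0$. Summing over $j$ gives (9).

*Step 4: regular points are mapped into $\mathcal C$.* Let $t_j=\max(j-2,0)\tau$. By Cauchy–Schwarz,

$$e^{j\tau}a_j^2\Psi_j^2\le e^{j\tau}(e^{-t_j}-e^{-T})\int_0^Te^t\langle g_t,u_j\rangle^2dt\le e^{2\tau}(1-e^{-T})\int_0^Te^t\langle g_t,u_j\rangle^2dt.$$

The $u_j$ are orthonormal. For regular $c$, Bessel's inequality and the assumption on $n$ therefore give

$$\|\Psi(c)\|_*^2\le\frac{(1+\varepsilon)e^{2\tau}}{(1-\varepsilon)^2(1+7\varepsilon)}\,J\le(1-2\varepsilon)J.\tag{10}$$

Together with (9), this yields $\|\Psi(c)\|_*^2\le(1-\varepsilon)(1+1/\varepsilon)\le1/\varepsilon$.

*Step 5: stability in $c$.* By Markov's inequality, with probability at least $1-1/d$, all of $\|A\|_F$, $\|G\|_F$, $|\zeta_j|$ and $\sup_s|\beta_j(s)|$ are at most $d^2$. Work on this event.

Let $c$ be regular, and let $c'\in\mathcal C$ satisfy $\|c-c'\|_*\le r$. Then $|c_j-c_j'|\le r$ and $|c_j|,|c_j'|\le1$. For the run at $c$, (9) gives $|w_j|^2\le J\le2/\varepsilon$. Let $\ell_0=r$. Let $\ell_j$ be the maximum of $\ell_{j-1}$ and the distances between the two runs' values of $u_j,v_j,a_j,w_j,Y_{j\tau}$.

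The projections of index $j-1$ differ by at most $2N\ell_{j-1}$. By (8) and the inequality $|\operatorname{unit}(z)-\operatorname{unit}(z')|\le2|z-z'|/|z|$, the vectors $u_j$ differ by at most $d^{O(1)}\sigma^{-1}\ell_{j-1}$. Bounds of the same form follow in turn for $v_j$, $a_j$, $Z_j$, $\Sigma_j^{1/2}=I-(1-\sqrt\varepsilon)P_j$, and the path $c_jW_j$. Grönwall's inequality adds a factor $e^{\kappa\tau}$ for $Y_{j\tau}$. The identity $w_j-w_{j-1}=Y_{j\tau}-Y_{(j-1)\tau}-c_jZ_j$ then controls $w_j$. Thus, for an absolute constant $C_1$,

$$\ell_j\le\Lambda\ell_{j-1},\qquad\|\Psi(c)-\Psi(c')\|_*\le\Lambda\ell_N,\qquad\Lambda=d^{C_1}e^{T+\kappa\tau}.$$

Choose $r=\sigma\Lambda^{-N-1}/2$. The same induction shows that no denominator vanishes in the run at $c'$.

Let $\mathcal K\subset\mathcal C$ be an $r$-net in $\|\cdot\|_*$ with at most $(3/(r\sqrt\varepsilon))^N$ points. Since $N\le101\varepsilon^{-4}\log d$,

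$$\log|\mathcal K|=O\big(N^2(\log d+T+\kappa)\big)=O(\kappa\varepsilon^{-9}\log^3d).$$

By (3), this is at most $H/2$ for large $C_0$. Hence $|\mathcal K|\le d^M$, and all points of $\mathcal K$ are regular except with probability $3Ne^{-H/2}\le1/d$.

*Step 6: the fixed point.* On these events, $\Psi$ is defined and continuous on all of $\mathcal C$. Let $\Pi$ be the projection onto $\mathcal C$ in the Hilbert norm $\|\cdot\|_*$. Brouwer's theorem gives $c^*=\Pi\Psi(c^*)$. Take $c\in\mathcal K$ within $r$ of $c^*$. By Step 4, $\Pi\Psi(c)=\Psi(c)$. Since $\Pi$ is 1-Lipschitz,

$$\|c-\Psi(c)\|_*\le r+\Lambda^{N+1}r\le\sigma.$$

It follows that $\|c\|_*^2\le\|\Psi(c)\|_*^2+\varepsilon$. Now (9) and (10) give

$$2e^Tf(Y_T)+\varepsilon J\le1+\varepsilon,\tag{11}$$

which proves the first bound in (i).

By (6) and the definition of $u_N$,

$$Y(c)-p(c)=(I-P_N)(w_N-w_{N-1}-\sigma\zeta_N)+\sum_j\big[a_j(\Psi_j-c_j)+\langle w_{j-2},u_j\rangle\big]u_j.$$

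For $j\ge2$, the vector $w_{j-2}+\sigma\zeta_{j-1}$ is orthogonal to $u_j$. Each bracket is therefore at most $2d^2\sigma$ in absolute value. By Cauchy–Schwarz and (11),

$$|w_N-w_{N-1}|^2\le\tau e^{\tau-T}J\le1.02\,\varepsilon^2e^{-T}.$$

Thus $|Y(c)-p(c)|\le1.01\,\varepsilon e^{-T/2}+d^4\sigma$, which proves the second bound. ∎

### A.3 From Approximate to Exact Minimizers

Let $\rho$ denote the probability density proportional to $e^{-|z|}$ on $\mathbb R^d$, and also its measure. We use two standard representations. First, $\chi_{d+1}Z$ has law $\rho$ when the factors are independent. Second, a uniform point in the centered ball of random radius $\chi_{d+2}$ has law $\mathcal N(0,I_d)$. We also use

$$\mathbb E\chi_q^{-M}=2^{-M/2}\frac{\Gamma((q-M)/2)}{\Gamma(q/2)}\le1\qquad(q\ge M+4).\tag{12}$$

**Lemma A.2 (Local Volume).** *Let $2f(p)\le s^2$ with $s>0$. Let $\hat A$ have $l\ge M+4$ independent $\mathcal N(0,\Sigma)$ columns, where $\Sigma\preceq I$ and $\det\Sigma\ge d^{-M}$. Then*

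$$\Pr\Big(\|\hat A\|_F\le d^2\ \text{ and }\ \rho\{z:p+sz\in S+\operatorname{range}\hat A\}<d^{-9M}\Big)\le d^{-2M}.$$

**Proof:** Translate and scale so that $p=0$ and $s=1$.

*Step 1: the set $\Omega=\{2f\le1\}$ is not too small.* By (4), the function $\phi(t,z)=t^{-M/2}e^{-f(z)/t}$ satisfies

$$\tfrac12\Delta\phi-\partial_t\phi=\Big(\frac{M-\Delta f}{2t}+\frac{|\nabla f|^2-2f}{2t^2}\Big)\phi\ge0.$$

Itô's formula gives $\mathbb E\phi(b,\sqrt tZ)\ge\phi(b+t,0)$ for $b,t>0$. Take $b=d^{-2}$ and average over $t\sim\chi_{d+1}^2$, which lies in $[1,2d]$ with probability at least $1/2$. We obtain

$$\int e^{-d^2f}d\rho\ge\tfrac12e^{-1/2}(1+2d^3)^{-M/2}\ge2d^{-2M}.$$

Outside $\Omega$, the integrand is at most $e^{-d^2/2}\le d^{-2M}$. Hence $\rho(\Omega)\ge d^{-2M}$.

*Step 2: gradient flow keeps this mass spread out.* Let $\Phi_t$ be the flow of $-\nabla f$. It is a $C^1$ diffeomorphism, and Liouville's formula gives $\det D\Phi_t\ge e^{-Mt}$. Along a nonconstant trajectory,

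$$\frac d{dt}\sqrt{2f}=-\frac{|\nabla f|^2}{\sqrt{2f}}\le-|\nabla f|\le-\sqrt{2f}.$$

Thus a trajectory starting in $\Omega$ has $2f\le e^{-2t}$ at time $t$, and its remaining length is at most $e^{-t}$.

Let $\pi_t$ be the density of the image under $\Phi_t$ of $\rho$ conditioned on $\Omega$. Points move by at most 1 and $\log\rho$ is 1-Lipschitz, so $\pi_t\le e^{1+Mt}d^{2M}\rho$.

For $0<r\le2$, put $t'=\min\{t,\log(d/r)\}$. Between times $t'$ and $t$, points move by at most $r/d$. Writing $\mathbb B$ for Euclidean balls, we get

$$\pi_t(\mathbb B(z,r))\le\pi_{t'}(\mathbb B(z,r+r/d))\le e^5d^{3M}r^{-M}\rho(z)\operatorname{vol}\mathbb B(0,r).$$

The last expression increases with $r$, so it bounds $\pi_t(\mathbb B(z,\min\{r,2\}))$ for every $r>0$. Divide by $\operatorname{vol}\mathbb B(0,r)$, average over $r=h\chi_{d+2}$, and use (12). For every $h>0$,

$$\mathbb E\big[\pi_t(z+hZ)\mathbf 1_{\{|hZ|\le2\}}\big]\le e^5d^{3M}h^{-M}\rho(z).\tag{13}$$

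This bound is uniform in $t$.

*Step 3: averaging along the subspace.* Let $y,y'$ be independent $\mathcal N(0,d^{-6}I_l)$, and put

$$\psi_t(z)=\mathbb E_y\big[\pi_t(z-\hat Ay)\mathbf 1_{\{|\hat Ay|\le1\}}\big].$$

This function vanishes outside

$$E_t=\{2f\le e^{-2t}\}+\{v\in\operatorname{range}\hat A:|v|\le1\}.$$

If $\|\hat A\|_F\le d^2$, Markov's inequality gives $\int\psi_t\ge1/2$. Cauchy–Schwarz then gives $1/\rho(E_t)\le4\int\psi_t^2/\rho$. Expanding the square and translating $z$,

$$\int\frac{\psi_t^2}\rho\le e\,\mathbb E_{y,y'}\int\frac{\pi_t(z)}{\rho(z)}\,\pi_t\big(z+\hat A(y-y')\big)\mathbf 1_{\{|\hat A(y-y')|\le2\}}\,dz.$$

Given $y,y'$, the vector $\hat A(y-y')$ has law $\mathcal N(0,h^2\Sigma)$, where $h=|y-y'|\sim\sqrt2d^{-3}\chi_l$. Its density is at most $d^{M/2}$ times that of $hZ$. By (12) and (13),

$$\mathbb E\int\psi_t^2/\rho\le e^6d^{M/2}d^{6M}\le d^{7M}/4.$$

The second summand in $E_t$ is compact, so the sets $E_t$ decrease to a subset of $S+\operatorname{range}\hat A$. Monotone convergence gives

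$$\mathbb E\left[\frac{\mathbf 1_{\{\|\hat A\|_F\le d^2\}}}{\rho(S+\operatorname{range}\hat A)}\right]\le d^{7M},$$

and Markov's inequality finishes the proof. ∎

**Lemma A.3 (Hitting).** *Let $s=d^{-45/\varepsilon}$, and let $E\subset\mathbb R^d$ be Borel. Say that $E$ covers $x$ if $\rho\{z:x+sz\in E\}\ge d^{-9M}$. Let $\alpha$ be the probability that $E$ does not cover $X\sim\mathcal N(0,I_d)$. If $B$ is a standard Gaussian $d\times n'$ matrix with $n'\ge\varepsilon M+1$, then*

$$\Pr(E\cap\operatorname{range}B=\emptyset)\le\alpha+1/d.$$

**Proof:** Since $\int e^{|z|/2}d\rho=2^d$, we have $\rho\{|z|>d^2\}\le d^{-9M}/2$. Given $X$, draw $z$ from $\rho$ conditioned on $|z|\le d^2$. If $E$ covers $X$, condition also on $X+sz\in E$. Put $\xi=X+sz$ and $b=d^2s$. Then $|\xi-X|\le b$ and $\Pr(\xi\notin E)\le\alpha$.

Let $h$ be the density of $\xi$ relative to $\mathcal N(0,I_d)$. The law of $\xi$ is at most $2d^{9M}$ times a mixture of laws $\mathcal N(a,I_d)$ with $|a|\le b$. Hence

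$$\mathbb Eh(Z)^2\le4d^{18M}e^{b^2}\le d^{19M}.$$

Let $K(\lambda)=\mathbb E[h(Z)h(Z')]$, where $Z,Z'$ are jointly Gaussian standard vectors with cross-covariance $\lambda I$. The Hermite expansion gives $K(\lambda)\le K(|\lambda|)\le d^{19M}$.

For $0\le\lambda<1$, the number $K(\lambda)-1$ is the chi-squared divergence of the law of $\sqrt\lambda\,\xi+\sqrt{1-\lambda}\,Z$ from $\mathcal N(0,I_d)$, with $Z$ independent of $(X,\xi)$. The latter is the law of $\sqrt\lambda\,X+\sqrt{1-\lambda}\,Z$. Condition on $(X,\xi)$ and use joint convexity of the divergence to obtain

$$K(\lambda)\le\exp\big(b^2/(1-\lambda)\big).$$

Let $y,y'$ be independent uniform unit vectors in $\mathbb R^{n'}$, and put $U=\mathbb E_yh(By)$. Then $\mathbb EU=1$ and $\mathbb EU^2=\mathbb EK(\langle y,y'\rangle)$. The variable $1-\langle y,y'\rangle^2$ has law $\mathrm{Beta}(\frac{n'-1}2,\frac12)$, whose distribution function at $u$ is at most $u^{(n'-1)/2}$. Split according to whether $|\langle y,y'\rangle|\le1-b$. Since $2b\le d^{-42/\varepsilon}$,

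$$\mathbb EU^2\le e^b+d^{19M}(2b)^{\varepsilon M/2}\le1+d^{-2}.$$

On the event $\mathcal E$ that $\operatorname{range}B$ misses $E$, every $By$ lies outside $E$. Therefore $\mathbb E[U\mathbf 1_{\mathcal E}]\le\Pr(\xi\notin E)\le\alpha$, and

$$\Pr(\mathcal E)\le\alpha+\mathbb E|U-1|\le\alpha+1/d.\qquad∎$$

### A.4 Proof of Theorem 3.1

We use two independent blocks of the projection matrix: $A$ with $n$ columns, and $B$ with $n'=\lceil\varepsilon M\rceil+1$ columns. In both cases below, $n+n'\le(\theta+20\varepsilon)M$.

**Case 1: $\theta<1-10\varepsilon$.** Take $n=\lceil(\theta+16\varepsilon)M\rceil$. Let $T$ be the largest multiple of $\tau$ with $1-e^{-T}\le\theta+9\varepsilon$. Then $\tau\le T\le\log(1/\varepsilon)$ and $e^{-T}\le e^\tau(1-\theta-9\varepsilon)$.

Apply Lemma A.1 with $x=0$ and $R=1$. Condition on its successful outcome, and let $Y,p$ be the first pair satisfying (i). If $Y=p$, we are done. Otherwise put

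$$u=\operatorname{unit}(Y-p),\qquad y=|Y-p|\frac{B^\top u}{|B^\top u|^2},\qquad h=\frac{|Y-p|}{|B^\top u|}.$$

Given $B^\top u$, the point $p+By$ has the law of $Y+h(I-uu^\top)Z$. Except with probability $1/d$, we have $|B^\top u|^2\ge\varepsilon M/2$, so $h^2\le4\varepsilon e^{-T}/M$. By (5), the conditional mean of $2f(p+By)$ is then at most $(1+6\varepsilon)e^{-T}$.

Gaussian concentration for the $\sqrt\kappa$-Lipschitz function $\sqrt{2f}$ gives, except with further probability $1/d$,

$$\sqrt{2f(p+By)}\le(1+3\varepsilon)e^{-T/2}+h\sqrt{2\kappa\log d}\le(1+4\varepsilon)e^{-T/2}.$$

Thus $2f(p+By)\le(1+9\varepsilon)(1-\theta-9\varepsilon)\le1-\theta$. The total failure probability is at most $4/d\le\eta$.

**Case 2: $\theta\ge1-10\varepsilon$.** We find an exact minimizer. Take $n=\lceil(1+7\varepsilon)M\rceil$, and let $T$ be a multiple of $\tau$ between $100\varepsilon^{-1}\log d$ and $101\varepsilon^{-1}\log d$. Put $s=d^{-45/\varepsilon}$ and $E=S+\operatorname{range}A$, which is a $\sigma$-compact set.

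Draw $X\sim\mathcal N(0,I_d)$ independently. By (5), $\mathbb E\,2f(X)\le1+M\le d$. So $2f(X)\le d^2$ except with probability $1/d$. For such $X$, apply Lemma A.1 with $x=X$ and $R=d$. Except with probability $2/d$, we have $\|A\|_F\le d^2$, and some $c\in\mathcal K$ satisfies

$$\sqrt{2f(p(c))}\le\sqrt{2f(Y(c))}+\sqrt\kappa\,|Y(c)-p(c)|\le d^2e^{-T/2}\le s.$$

For each fixed $c$, property (ii) lets us apply Lemma A.2 conditionally, with $\hat A=AO$, on the event $2f(p(c))\le s^2$. Indeed, $n-N\ge M+4$ and $\|AO\|_F\le\|A\|_F$. A union bound over $\mathcal K$ costs at most $d^Md^{-2M}\le1/d$.

Hence $E$ covers some $p(c)$ with probability at least $1-4/d$. Now $p(c)-X\in\operatorname{range}A$, and $E$ is invariant under translation by $\operatorname{range}A$. So $E$ also covers $X$.

Apply Lemma A.3 conditionally on $A$ and average. With probability at least $1-5/d\ge1-\eta$, the range of $B$ meets $S+\operatorname{range}A$. Equivalently, $\operatorname{range}A+\operatorname{range}B$ contains a global minimizer. ∎

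### A.5 Proofs of the Propositions

**Proof of Proposition 3.2:** Let $k<r$, and let $V\subset\mathbb R^r$ be the range of the first $r$ rows of $A$. Dropping the last term of $f$ gives

$$\min_y\frac{f(x_0+Ay)}{f(x_0)}\ge1-|P_Ve_1|^2.$$

The variable $|P_Ve_1|^2$ has law $\mathrm{Beta}(\frac k2,\frac{r-k}2)$, with mean $k/r$ and variance at most $1/(2r)$. If $k\le\theta r-2\sqrt r$, Chebyshev's inequality bounds the success probability by $1/8$. ∎

**Proof of Proposition 4.1:** Write $x=(x_1,x')$, $\alpha^2=m/d$ and $h(x')=\sqrt{1+\alpha^2|x'|^2}$. Fix a smooth compactly supported function $\omega$ with $\omega(-1)=1$ and $|\omega'|\le1/2$. Define

$$\varphi(x)=x_1+h\,\omega(x_1/h),\qquad f=\varphi^2/2.$$

Since $\partial_1\varphi\ge1/2$, the PL inequality holds with $\mu=1/4$, and $S=\{x_1=-h(x')\}$. On $S$, the Hessian is $\nabla\varphi\nabla\varphi^\top$, which has rank one.

We can write $f=x_1^2/2+F(x_1,h)$, where $F(a,h)=h^2q(a/h)$ and $q(t)=t\omega(t)+\omega(t)^2/2$ is smooth and compactly supported. The second derivatives of $F$ are bounded, and $|\partial_hF|\le Ch$. Also, $|\nabla h|\le1$ and $0\preceq\nabla^2h\preceq(\alpha^2/h)I$. By the chain rule, $\nabla^2f$ is a bounded matrix of rank at most two plus a matrix of norm $O(\alpha^2)$. Hence $L=O(1)$ and $\Delta f\le C(1+\alpha^2d)=O(m)$.

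Every $x\in S$ is nonzero and satisfies $x_1^2\ge\alpha^2|x|^2/2$. If $V=\operatorname{range}A$ meets $S$, then $|P_Ve_1|^2\ge\alpha^2/2$. Since $\mathbb E|P_Ve_1|^2\le k/d$, this has probability at most $2k/m$, which is below $1/2$ when $k<m/4$. ∎
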